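# Retraining on Samples of a Strategic Population: A Square-Root Law for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conger, Hoffmann, Mazumdar and Ratliff showed that a strategic population competing with a best-responding algorithm converges exponentially fast to a unique steady state. Their rate depends on neither the dimension nor the strength of the feedback, but their algorithm observes the whole population. We determine how far this result extends to an algorithm that is continually retrained on $n$ fresh samples. In dimension $d$, with feedback gain $\Gamma$ bounded away from one from above and coupling nonlinearity $0<\theta\le1$, the sample size needed to guarantee convergence is of order exactly
$$\Gamma+\theta\sqrt{\Gamma d}.$$
For $\Gamma<1$, one sample suffices. The lower bounds hold under all hypotheses of the original theorem. At any fixed gain above one, a model trained on $c\sqrt d$ samples can make the mean of the population track any prescribed smooth vector field, and in particular cycle forever. With $c\Gamma$ samples, spurious steady states appear already in the plane.

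## 1 Introduction

A deployed model changes the behavior of the people it evaluates, and the usual remedy is to collect new data and train again. Conger et al. [1] describe this loop by a Wasserstein gradient flow for the population, coupled to an update rule for the algorithm. In their competitive setting the two sides play a zero-sum game. When this game is strongly convex-concave, retraining converges however strongly each side reacts to the other.

The game is zero-sum because the algorithm is trained on the very distribution that responds to it. In practice the algorithm is trained on a sample, and almost everyone who responds lies outside that sample. Whether convergence survives estimation is the first question left open in [1, Section 5]. The simulations in [1, Appendix E.3] suggest where the difficulty lies. Going from 40 samples to 4 has no visible effect on a gradient learner, but it changes the evolution under a best-responding one.

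Later work extends the convergence theory to equal timescales and to monotone systems of several species [2, 3, 4]. Mourrat and Pillaud-Vivien [5] construct oscillating mean-field flows, using double-well payoffs that are not convex-concave. Retraining on samples has been studied in performative prediction [6, 7]. Those results assume weak feedback, give convergence to a neighborhood of equilibrium, and use sample sizes exponential in the dimension. Farina and Perdomo [8] remove the restriction on feedback, with a guarantee for a random mixture of the iterates. These results do not say how many samples a best-responding algorithm needs for the population itself to settle.

**Contributions.** We answer this question up to constant factors, in the limit of frequent retraining. We prove exponential convergence to a unique steady state, at every gain, once $n\ge 28\Gamma+6\theta\sqrt{\Gamma d}$. This can be far fewer samples than the model has parameters. We then give two constructions, one for each term. In the first, the trained model distinguishes its training points from fresh ones, which decouples the game played in training from the game played in deployment. In the second, the $O(1/n)$ bias of the estimator creates a positive feedback loop.

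Several ideas come from other areas. Best responses to finite samples are studied for finite games in [9]. Our upper bound uses the stability of strongly convex risk minimization [10, 11] and adapts a second-moment argument of Feldman and Vondrák [12] to unbounded vector-valued data. The first construction uses the inner-product membership test from the privacy literature, where the scale $n\approx\sqrt d$ is well known [13, 14]. What is new is that this test can be built into a smooth, strongly convex-concave game, and that it sets the threshold for convergence of the coupled dynamics.

## 2 Problem Formulation

Individuals have attributes $z\in\mathbb R^d$ with distribution $\rho$, and the algorithm has parameters $x\in\mathbb R^d$. The algorithm pays $f_1(z,x)$ on strategic individuals and $f_2(z,x)$ on a fixed population $\bar\rho$. Individuals interact through a kernel $W$ and pay for deviating from a reference distribution $\tilde\rho$. With weights $\alpha,\beta>0$, set
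$$V(x)=\int f_2(z,x)\,d\bar\rho(z)+\frac\beta2|x-x_0|^2,\qquad G(z,x)=f_1(z,x)+V(x)+\alpha\log\tilde\rho(z).$$
We call a choice of these data an *instance*, and $G$ its *payoff*. We write $\mathcal P_2$ for the probability measures with finite second moment, $W_2$ for the Wasserstein-2 metric, and $\operatorname{Var}(\rho)$ for the trace of the covariance of $\rho$.

### 2.1 Exact Best Response

Let $b(\rho)=\arg\min_x\int G(z,x)\,d\rho(z)$. The model of [1] is
$$\partial_t\rho=-\operatorname{div}\Big(\rho\,\nabla_z\Big[f_1(z,b(\rho))-\alpha\log\frac\rho{\tilde\rho}-W*\rho\Big]\Big).\tag{1}$$

### 2.2 Sampled Best Response

Given $n$ data points, the algorithm selects
$$b_n(z_1,\dots,z_n)=\arg\min_x\frac1n\sum_{i=1}^nG(z_i,x).$$
Let $\mu_n[\rho]$ be the law of $b_n$ under $\rho^{\otimes n}$. Suppose the algorithm is retrained on a fresh sample every $h$ units of time. As $h\to0$, the population responds to the average of the deployed models (Lemma 6), and we obtain
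$$\partial_t\rho=-\operatorname{div}\Big(\rho\,\nabla_z\Big[\int f_1(z,x)\,d\mu_n[\rho](x)-\alpha\log\frac\rho{\tilde\rho}-W*\rho\Big]\Big).\tag{2}$$

**Definition 1 (Global convergence).** Equation (2) is *globally convergent* if it has a steady state to which every solution in $\mathcal P_2$ converges in $W_2$.

## 3 Results

### 3.1 The Critical Sample Size

The first assumption collects the hypotheses of [1, Section 3.3].

**Assumption 1 (Convexity and concavity).**

- The functions $f_1,f_2\ge0$ are $C^2$, with $\operatorname{Hess}f_1\succeq\lambda_1I$, $\nabla_x^2f_2\succeq\lambda_2I$ and $\nabla_z^2f_1\preceq\Lambda_1I$, where $\lambda_1,\lambda_2\ge0$.
- Both $x\cdot\nabla_xf_i$ are bounded below, and $V$ is locally bounded.
- The reference density satisfies $\log\tilde\rho\in C^2$ and $\nabla^2\log\tilde\rho\preceq-\tilde\lambda I$, with $\lambda:=\alpha\tilde\lambda-\Lambda_1>0$.
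- The kernel $W\ge0$ is $C^2$, convex and even, and $\nabla W$ grows at most linearly.

Thus $G$ is $\lambda$-strongly concave in $z$ and $\gamma$-strongly convex in $x$, where $\gamma:=\lambda_1+\lambda_2+\beta$. Under Assumption 1, [1] shows that solutions of (1) converge in $W_2$ at rate $\lambda$ to a unique steady state $\rho_\infty$.

**Assumption 2 (Size of the coupling).** The mixed derivative $B(z,x)=\nabla_z\nabla_xf_1(z,x)$ satisfies, in operator norm,
$$\|B(z,x)\|\le\sigma,\qquad\|B(z,x)-B(z,x')\|\le M|x-x'|.$$
In addition, $\nabla W$ and $\nabla\log\tilde\rho$ are Lipschitz.

The last condition ensures well-posedness, and its constants do not enter our theorems. The remaining constants form two dimensionless numbers, the *gain* and the *nonlinearity*:
$$\Gamma=\frac{\sigma^2}{\lambda\gamma},\qquad\theta=\frac M\gamma\sqrt{\frac\alpha\lambda}.$$
The gain is the product of the sensitivities $\sigma/\lambda$ of the population and $\sigma/\gamma$ of the algorithm. The condition $\Gamma<1$ is the analogue of the weak-feedback condition in [6].

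**Definition 2 (Critical sample size).** Let $\mathcal C(d,\Gamma,\theta)$ be the class of instances in dimension $d$ that satisfy Assumptions 1–2 with gain at most $\Gamma$ and nonlinearity at most $\theta$. Let $n_*(d,\Gamma,\theta)$ be the least integer $N\ge1$ such that (2) is globally convergent for all $n\ge N$ and all instances in this class.

**Theorem 1.** *The following hold.*

*(a) If $\Gamma<1$, then $n_*(d,\Gamma,\theta)=1$.*

*(b) For every $\Gamma_0>1$ there is $c>0$ such that, for all $d\ge2$, $\Gamma\ge\Gamma_0$ and $0<\theta\le1$,*
$$c\big(\Gamma+\theta\sqrt{\Gamma d}\big)\le n_*(d,\Gamma,\theta)\le29\,\Gamma+6\,\theta\sqrt{\Gamma d}.$$

Theorem 1 is assembled in Appendix E from the results below. Their full proofs are in Appendices B–D.

### 3.2 Analysis of Case (i): Large Samples

**Theorem 2.** *Suppose Assumptions 1–2 hold, and let*
$$\varepsilon_n=\min\Big\{\Gamma,\ \frac{7\Gamma}n+\frac{7\Gamma\theta^2d}{n^2}\Big\}.$$

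*(a) If $\varepsilon_n<1$, then (2) has a unique steady state $\rho^n_\infty\in\mathcal P_2$, and every solution satisfies*
$$W_2(\rho_t,\rho_\infty^n)\le C_0\,e^{-\lambda(1-\varepsilon_n)t}\,W_2(\rho_0,\rho_\infty^n).$$
*Here $C_0$ depends on $\rho_0$ only through its variance, and $C_0=1$ if $\operatorname{Var}(\rho_0)\le\alpha d/\lambda$.*

*(b) For every $n\ge1$ and every solution of (2),*
$$\limsup_{t\to\infty}W_2(\rho_t,\rho_\infty)^2\le\frac\Gamma n\cdot\frac{\alpha d}\lambda.$$

*Proof (Sketch).* Displace the population slightly. The model moves according to an average of $B$ over the sample, while the population feels this move through an average of $B$ over $\rho$. If the two averages agreed, the feedback would be stabilizing. Its destabilizing part is bounded by the square of their difference, which is a generalization error. ∎

In particular, the rate is at least $\lambda/2$ once $n\ge28\Gamma+6\theta\sqrt{\Gamma d}$.

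### 3.3 Analysis of Case (ii): Small Samples

Below the scale $\sqrt d$, the population can be made to feel any smooth, compactly supported force whose Lipschitz constant is less than the gain.

**Theorem 3.** *Let $\Gamma_0>1$, $\delta>0$, and $F\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ with $\operatorname{Lip}(F)<\Gamma_0$. There is $c>0$, depending only on these data, with the following property. Suppose $\Gamma\ge\Gamma_0$, $0<\theta\le1$ and*
$$1\le n\le c\min\{\theta\sqrt{\Gamma d},\ \theta^2d\}.$$
*Then there are an instance in $\mathcal C(d,\Gamma,\theta)$, a length $L>0$ and an open set $\mathcal K\subset\mathcal P_2$ such that the rescaled mean $q(\rho)=L^{-1}\int(z_1,\dots,z_k)\,d\rho$ of the first $k$ attributes satisfies:*

*(a) Every solution of (2) enters $\mathcal K$ in finite time, no solution leaves $\mathcal K$, and $q(\mathcal K)=\mathbb R^k$.*

*(b) Along solutions in $\mathcal K$, the path $q_t=q(\rho_t)$ obeys $|\dot q_t+q_t-F(q_t)|\le\delta$.*

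*Proof (Sketch).* The last $d-k$ parameters estimate a mean of the last $d-k$ attributes. The inner product of this estimate with a training point is of order $d/n$. With a fresh point it is of order $\sqrt{d/n}$. A 1-Lipschitz version of the inner product therefore separates the two cases by about $\sqrt d/n$. When this margin is large, the payoff can switch between two different couplings at little cost in its derivatives. The algorithm trains on one coupling, and the population responds to the other. ∎

The second obstruction needs neither high dimension nor an appreciable nonlinearity $\theta$.

**Theorem 4.** *There is a universal $c>0$ such that, whenever $d\ge2$, $\theta>0$ and $1\le n\le c\Gamma$, some instance in $\mathcal C(d,\Gamma,\theta)$ has at least $3^{\lfloor d/2\rfloor}$ steady states for (2). Two of them satisfy*
$$W_2(\rho^+,\rho^-)^2\ge c\,\frac\Gamma n\cdot\frac{\alpha d}\lambda.$$

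*Proof (Sketch).* We choose a log-concave population in the plane whose spread in one attribute depends on its location in the other. The bias of the trained model depends on that spread, and pushes the population further in the direction it has already moved. ∎

Theorem 4 also shows that Theorem 2(b) is sharp up to a constant when $n\le c\Gamma$. Both constructions have $W=0$, $f_2=0$ and Gaussian $\tilde\rho$. They therefore apply unchanged if $\bar\rho$ is sampled as well.

## 4 Examples

### 4.1 Retraining Cycles

Let $v\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ and fix a ball. For $\eta>0$, choose a smooth compactly supported cutoff $0\le\chi\le1$ that equals one on the ball and satisfies $|q||\nabla\chi(q)|\le\eta$. Then
$$F(q)=\chi(q)q+\eta v(q)$$
has Lipschitz constant at most $1+\eta+\eta\operatorname{Lip}(v)$. This is less than any given $\Gamma_0>1$ when $\eta$ is small. By Theorem 3, the mean follows $\dot q=\eta v(q)$ on the ball, with an error as small as we wish.

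**Corollary 5.** *For every $\Gamma_0>1$ there is $c>0$ such that, if $\Gamma\ge\Gamma_0$, $0<\theta\le1$ and $1\le n\le c\min\{\theta\sqrt{\Gamma d},\theta^2d\}$, then some instance in $\mathcal C(d,\Gamma,\theta)$ has a nonempty open set of initial distributions from which (2) does not converge.*

*Proof.* Take $k=2$, $\delta=\eta/4$, and $v(q)=(1-|q|^2)q+q^\perp$ for $|q|\le2$. Start in $\mathcal K$ with $\frac12<|q_0|<2$. The radial velocity is at least $\eta(\frac38-\frac14)>0$ at $|q|=\frac12$, and it is negative at $|q|=2$. Hence $q_t$ stays in the annulus. Its angular velocity there is at least $\eta-2\delta=\eta/2$, so it winds around the origin forever. ∎

On the same instance, the exact dynamics (1) converge exponentially fast.

### 4.2 Sampled Gradients

A minibatch gradient is unbiased. Averaging over samples in a gradient update therefore returns the exact gradient update, for every $n\ge1$, and the resulting coupled flow converges by [2]. At the level of the averaged equations, taking gradient steps on each sample requires one data point, while fitting each sample can require order $\sqrt d$. This is a worst-case counterpart to the contrast observed in [1, Appendix E.3].

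## 5 Future Directions, Limitations, and Broader Impact

Our theorems concern the frequent-retraining limit (2). At a fixed retraining period the population is random, and Lemma 6 transfers our conclusions only over finite time horizons. The losses in the counterexamples are designed for the purpose, and we do not claim that logistic regression behaves this way. Theorem 2 holds for all $\theta$, but we have matched it only for $\theta\le1$. The behavior of $n_*$ as $\theta\to\infty$ or $\Gamma\downarrow1$ remains open.

**Broader Impacts.** A model that recognizes its training data is usually regarded as a privacy risk. Theorem 3 shows that it can also keep a population in motion, in a system that would settle if the model were trained on everyone.

## A General structure and preliminaries

Throughout, $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$.

### A.1 Structure of the dynamics

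Changing a data point from $z_i$ to $z_i'$ changes the empirical objective by a function of $x$ with Lipschitz constant at most $\sigma|z_i-z_i'|/n$. Strong convexity then gives
$$|b_n(z_1,\dots,z_n)-b_n(z_1',\dots,z_n')|\le\frac\sigma{\gamma n}\sum_i|z_i-z_i'|.\tag{3}$$
By a solution of (2) we mean the law $\rho_t$ of
$$dZ_t=\Big[\int\nabla_zG(Z_t,x)\,d\mu_n[\rho_t](x)-\nabla W*\rho_t(Z_t)\Big]dt+\sqrt{2\alpha}\,d\mathcal B_t,\tag{4}$$
where $\mathcal B$ is a Brownian motion. A steady state is a solution that is constant in time. By (3) and Assumptions 1–2, the drift is Lipschitz in $(z,\rho)\in\mathbb R^d\times\mathcal P_2$. The standard fixed-point argument for McKean–Vlasov equations [15] gives a unique global solution for each $\rho_0\in\mathcal P_2$.

**Lemma 6 (Frequent retraining).** *Let $0<h\le1$. At each time $t_j=jh$, draw $X_j\sim\mu_n[\rho^h_{t_j}]$ conditionally on the past, and deploy it until $t_{j+1}$. If $\rho_0^h=\rho_0$, the resulting random population satisfies $\sup_{t\le\bar t}\mathbb E\,W_2(\rho_t^h,\rho_t)^2\le Ch$ for each $\bar t<\infty$, with $C$ independent of $h$.*

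*Proof.* Let $Z^h$ be an individual in this scheme, with the same initial value and Brownian motion as $Z$. Its conditional law given the models is $\rho^h_t$. By (3) and Gronwall's inequality, $Z^h_t$ and $X_j$ have bounded second moments up to time $\bar t$. Hence $\|Z^h_t-Z^h_{t_j}\|_2^2\le Ch$ on $[t_j,t_{j+1}]$. The variables
$$\xi_j=\nabla_zG(Z^h_{t_j},X_j)-\int\nabla_zG(Z^h_{t_j},x)\,d\mu_n[\rho^h_{t_j}](x)$$
are martingale differences with bounded second moments, so $\|h\sum_{t_j\le t}\xi_j\|_2^2\le Ch$. Thus $Z^h$ satisfies the integral form of (4), with $\rho^h$ in place of $\rho$, up to an error $O(\sqrt h)$ in $L^2$. Since $\mathbb E\,W_2(\rho^h_t,\rho_t)^2\le\|Z_t^h-Z_t\|_2^2$, Gronwall's inequality concludes the proof. ∎

### A.2 Building instances

The next lemma lets us specify only the payoff.

**Lemma 7 (Realization).** *Let $G$ be smooth and let $a,\eta>0$. Suppose that $\nabla_z^2G$ is bounded, that*
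$$\nabla_z^2G\preceq-aI,\qquad\nabla_x^2G\succeq(a+\eta)I,\qquad\sup_z|\nabla_xG(z,0)|<\infty,$$
*and that $\nabla_z\nabla_xG$ obeys the bounds of Assumption 2. Then, up to an additive constant, $G$ is the payoff of an instance satisfying Assumptions 1–2 with $\alpha=1$, $\lambda=\gamma=a$, $W=0$, $f_2=0$ and Gaussian $\tilde\rho$. Its gain is $\sigma^2/a^2$ and its nonlinearity is $M/a^{3/2}$.*

*Proof.* Take $\beta=a$, $x_0=0$, $\tilde\rho=N(0,I/J)$ and
$$f_1=G+\tfrac J2|z|^2-\tfrac a2|x|^2+\text{const}.$$
For large $J$, a Schur complement gives $\operatorname{Hess}f_1\succeq\frac\eta2I$. So $f_1$ is bounded below, and the constant can make it nonnegative. Moreover,
$$x\cdot\nabla_xf_1\ge\eta|x|^2-|x|\sup_z|\nabla_xG(z,0)|$$
is bounded below. Take $\lambda_1=\lambda_2=0$, $\tilde\lambda=J$ and $\Lambda_1=J-a$. ∎

Bilinear couplings violate the bound on $\nabla_xG(z,0)$, so we truncate them. Fix a smooth odd function $\varphi$ with $0\le\varphi'\le1$, $\varphi(s)=s$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. Then $|\varphi(s)|\le\min\{2,|s|\}$. Put $\varphi_R(s)=R\varphi(s/R)$. Scalar functions act on vectors coordinatewise.

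**Lemma 8 (Truncated coupling).** *Let $\tau,R,\eta>0$. For all large $R'$ there is a smooth, even, convex $\omega\ge0$, vanishing on $[-R/2,R/2]$ and with $\omega''$ bounded, such that*
$$T(s,t)=-\tau\varphi_R(s)\varphi_{R'}(t)-\omega(s)$$
*satisfies $\partial_s^2T\le0$, $|\partial_s\partial_tT|\le\tau$, $|\partial_t^2T|\le\eta$ and $|\partial_s\partial_t^2T|\le\eta$.*

*Proof.* The last two quantities are $O(1/R')$, and the second bound is immediate. Once $R'$ is fixed, choose $\omega''\ge2\tau R'|\varphi_R''|$. This is possible because $\varphi_R''$ vanishes on $[-R,R]$. ∎

## B Proof of Theorem 2

Measure $z$ in units of $\sqrt{\alpha/\lambda}$, $x$ in units of $\sqrt{\alpha/\gamma}$, time in units of $1/\lambda$, and $G,W$ in units of $\alpha$. We may then assume $\alpha=\lambda=\gamma=1$, $\sigma^2=\Gamma$ and $M=\theta$.

The first lemma follows the leave-one-out scheme of [12].

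**Lemma 9 (Generalization of the coupling).** *Let $(Z_i,\Delta_i)_{i=0}^n$ be i.i.d. pairs with $\|\Delta_0\|_2=1$ and $\operatorname{Var}(Z_0)\le v$. Put $X=b_n(Z_1,\dots,Z_n)$ and*
$$m(x)=\mathbb E\,B(Z_0,x)\Delta_0,\qquad\hat m=\frac1n\sum_{i=1}^nB(Z_i,X)\Delta_i.$$
*Then $\|\hat m-m(X)\|_2^2\le25\,(\Gamma/n+\Gamma\theta^2v/n^2)$.*

*Proof.* Write $A_i(x)=B(Z_i,x)\Delta_i-m(x)$, $r_i=|Z_i-\mathbb EZ_0|$ and $\ell=\theta\sigma/n$. Let $X^i$ be the model trained with $Z_i$ replaced by $\mathbb EZ_0$. Let $X^{ij}$ be the model with both $Z_i$ and $Z_j$ so replaced. By (3), $|X-X^i|\le\sigma r_i/n$ and $|X^i-X^{ij}|\le\sigma r_j/n$. Decompose
$$\hat m-m(X)=\frac1n\sum_iA_i(X^i)+\frac1n\sum_i\big(A_i(X)-A_i(X^i)\big)=:E_1+E_2.$$

Given all pairs except the $i$th, both $A_i(X^i)$ and $A_i(X^{ij})$ have mean zero. Hence, for $i\ne j$,
$$\mathbb E\,A_i(X^i)\cdot A_j(X^j)=\mathbb E\,\big(A_i(X^i)-A_i(X^{ij})\big)\cdot\big(A_j(X^j)-A_j(X^{ij})\big).$$
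Bounding conditional variances by conditional second moments gives
$$\|A_i(X^i)\|_2^2\le\sigma^2,\qquad\|A_i(X^i)-A_i(X^{ij})\|_2^2\le\ell^2v.$$
Therefore $\|E_1\|_2^2\le\sigma^2/n+\ell^2v$.

Next, $|A_i(X)-A_i(X^i)|\le\zeta_i:=\min\{2\sigma,\ell r_i\}(|\Delta_i|+1)$. The $\zeta_i$ are i.i.d., so
$$\|E_2\|_2^2\le\frac{\mathbb E\zeta_1^2}n+(\mathbb E\zeta_1)^2\le\frac{16\sigma^2}n+4\ell^2v.$$
The triangle inequality finishes the proof. ∎

**Proposition 10 (Monotonicity).** *Let $(Z,Z')$ couple two measures $\rho,\rho'\in\mathcal P_2$ of variance at most $v$, and put $\Delta=Z-Z'$. Let $X\sim\mu_n[\rho]$ and $X'\sim\mu_n[\rho']$ be independent of $(Z,Z')$. Then*
$$\mathbb E\,\Delta\cdot\big(\nabla_zG(Z,X)-\nabla_zG(Z',X')\big)\le-\Big(1-\min\Big\{\Gamma,\frac{7\Gamma}n+\frac{7\Gamma\theta^2v}{n^2}\Big\}\Big)\|\Delta\|_2^2.$$

*Proof.* We may assume $V$ is smooth. Indeed, mollifying $V$ preserves its convexity constant, and the resulting maps $b_n$ converge pointwise and all obey (3).

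Take $n$ further independent copies $(Z_i,Z_i')$ of $(Z,Z')$. Interpolate by $Z^s=Z'+s\Delta$ and $Z_i^s=Z_i'+s\Delta_i$, and put $X^s=b_n(Z_1^s,\dots,Z_n^s)$. Note that $\operatorname{Var}(Z^s)\le v$ for $0\le s\le1$. Define $m$ and $\hat m$ as in Lemma 9, for the pairs $(Z_i^s,\Delta_i)$. The implicit function theorem gives
$$\frac d{ds}X^s=-Q^{-1}\hat m,\qquad Q=\frac1n\sum_i\nabla_x^2G(Z_i^s,X^s)\succeq I.$$
Since $(Z,Z')$ is independent of the sample,
$$\frac d{ds}\mathbb E\,\Delta\cdot\nabla_zG(Z^s,X^s)\le-\|\Delta\|_2^2-\mathbb E\,m(X^s)\cdot Q^{-1}\hat m.$$
The last expectation is at most $\Gamma\|\Delta\|_2^2$ in absolute value. Also, writing $m=m(X^s)$ and using the symmetry of $Q$,
$$-m\cdot Q^{-1}\hat m=\tfrac14(\hat m-m)\cdot Q^{-1}(\hat m-m)-\tfrac14(\hat m+m)\cdot Q^{-1}(\hat m+m)\le\tfrac14|\hat m-m|^2.$$
Apply Lemma 9, which is homogeneous in $\Delta$, and integrate over $s$. ∎

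*Proof of Theorem 2(a).* Drive two solutions $Z,Z'$ of (4) by the same Brownian motion, with optimally coupled initial values. The interaction can only decrease $\|\Delta\|_2^2$. Indeed, with tildes denoting an independent copy,
$$\mathbb E\,\Delta\cdot\big(\nabla W*\rho(Z)-\nabla W*\rho'(Z')\big)=\tfrac12\mathbb E\,(\Delta-\tilde\Delta)\cdot\big(\nabla W(Z-\tilde Z)-\nabla W(Z'-\tilde Z')\big)\ge0.\tag{5}$$
Apply (5) with $Z'$ replaced by the constant $\mathbb EZ$. Together with Itô's formula and the concavity of $G$, it gives $\frac d{dt}\operatorname{Var}(\rho_t)\le-2\operatorname{Var}(\rho_t)+2d$. Hence
$$\operatorname{Var}(\rho_t)\le d+e^{-2t}(\operatorname{Var}(\rho_0)-d)_+.\tag{6}$$
Let $v_0$ be the larger of $(\operatorname{Var}(\rho_0)-d)_+$ and $(\operatorname{Var}(\rho_0')-d)_+$. Proposition 10 and Gronwall's inequality yield
$$W_2(\rho_t,\rho_t')\le\exp\Big(\frac{7\Gamma\theta^2v_0}{2n^2}\Big)e^{-(1-\varepsilon_n)t}\,W_2(\rho_0,\rho_0').\tag{7}$$
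The set $\{\operatorname{Var}\le d\}$ is closed in $\mathcal P_2$, and it is invariant by (6). If $\varepsilon_n<1$, the time-$t$ maps are commuting strict contractions on this set. They therefore have a common fixed point $\rho_\infty^n$. Now (7) gives convergence and uniqueness. ∎

*Proof of Theorem 2(b).* Let $Z'$ be the stationary process for (1), with law $\rho_\infty$ and the same Brownian motion as $Z$. Put $x_\infty=b(\rho_\infty)$. Let $X=b_n(Z_1,\dots,Z_n)$ for an independent sample from $\rho_t$. All expectations below are finite: $G(Z_1,X)$ is integrable by comparing $X$ with $x=0$, and $B$ is bounded. Strong concavity in $z$ and (5) give
$$\frac12\frac d{dt}\|\Delta\|_2^2\le-\|\Delta\|_2^2+\mathbb E\big[G(Z,X)-G(Z,x_\infty)\big]+\mathbb E\big[G(Z',x_\infty)-G(Z',X)\big].$$
The last term is nonpositive by optimality of $x_\infty$. Optimality of $X$ gives $\mathbb E\,G(Z,x_\infty)\ge\mathbb E\,G(Z_1,X)$. Let $\tilde X=b_n(Z,Z_2,\dots,Z_n)$. Exchanging $Z$ and $Z_1$ and using (3),
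$$\mathbb E\big[G(Z,X)-G(Z_1,X)\big]=\tfrac12\mathbb E\big[G(Z,X)-G(Z_1,X)-G(Z,\tilde X)+G(Z_1,\tilde X)\big]\le\frac{\sigma^2}{2n}\|Z-Z_1\|_2^2.$$
The right-hand side equals $\Gamma\operatorname{Var}(\rho_t)/n$. The claim follows from (6). ∎

## C Proof of Theorem 3

Choose $\sigma_0>0$ with $\max\{1,\operatorname{Lip}F\}\le\sigma_0^2<\Gamma_0$. Then choose $0<\varepsilon\le1/20$ with $\sigma_0+4\varepsilon\le(1-6\varepsilon)\sqrt{\Gamma_0}$. In this appendix, $C$ denotes constants that depend only on $k,F,\Gamma_0$. A small parameter $\iota\in(0,1)$ will depend only on these data and on $\delta$. Set
$$D=d-k,\qquad\tau=\tfrac12\min\{\sqrt\Gamma,\sqrt n\},\qquad L=\frac1{\iota\theta},\qquad c=\min\Big\{\frac{\iota^4}8,\frac1{2k}\Big\}.$$
The hypothesis on $n$ implies $D\ge d/2$ and $n\le\iota^2\theta\tau\sqrt D$. Consequently
$$\frac1\iota\le L\le\frac{\iota\tau\sqrt D}n,\qquad L\le\iota\sqrt D,\qquad\tau L\le\iota\sqrt D.\tag{8}$$
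Split the variables as $z=(u,w)$ and $x=(p,y)$ in $\mathbb R^k\times\mathbb R^D$.

### C.1 The instance

We need one coupling for training points and another for fresh points. Let $\pi=F/\sigma_0$.

**Lemma 11 (Two couplings).** *There are smooth functions $g_{\rm in},g_{\rm out}$ of $(u,p)$, bounded together with their derivatives, such that both satisfy*
$$\nabla_u^2g\preceq\varepsilon I,\qquad\nabla_p^2g\succeq-\varepsilon I,\qquad\|\nabla_u\nabla_pg\|\le\sigma_0,\tag{9}$$
*and, for all $q\in\mathbb R^k$,*
$$\nabla_pg_{\rm in}(q,\pi(q))=-\pi(q),\qquad\nabla_ug_{\rm out}(q,\pi(q))=F(q).\tag{10}$$

*Proof.* For any $r,N>0$ there is a smooth $\chi:\mathbb R\to\mathbb R$, constant outside a compact set, with $\chi''\le\varepsilon$ everywhere and $\chi''\le-N$ on $[-r,r]$. To obtain it, take $\chi''$ even, compactly supported and of integral zero, with $\chi'(0)=0$. Using two such functions, set
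$$g_{\rm in}=-\varphi_{R_1}(p)\cdot\pi(u)+\sum_j\chi_1(u_j),\qquad g_{\rm out}=\sigma_0\,\varphi_{R_1}(p)\cdot\varphi_{R_2}(u)-\sum_j\chi_2(p_j).$$
Choose $R_1\ge\sup|\pi|$ so large that $\|\nabla_p^2g_{\rm in}\|\le\varepsilon$. Next choose $R_2$ so large that $\operatorname{supp}F\subset[-R_2,R_2]^k$ and $\|\nabla_u^2g_{\rm out}\|\le\varepsilon$.

The $u$-Hessian of the first term of $g_{\rm in}$ is bounded and vanishes for $u\notin\operatorname{supp}F$. So $\chi_1$ can be chosen to compensate for it. The $p$-Hessian of the first term of $g_{\rm out}$ is bounded and diagonal, and its $j$th entry vanishes for $|p_j|>2R_1$. So $\chi_2$ can compensate for it. The mixed bound and (10) follow by direct differentiation. ∎

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Define
$$g(u,p,s)=\psi(s/K)\,g_{\rm in}(u,p)+\big(1-\psi(s/K)\big)\,g_{\rm out}(u,p).$$
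Fix $K\ge2$ so large that $|\partial_sg|$, $|\partial_s^2g|$ and $|\nabla_{(u,p)}\partial_sg|$ are at most $\varepsilon$. For each $s$, the function $g$ satisfies (9).

Let $\langle v\rangle=\sqrt{D+|v|^2}$. The membership statistic is
$$S(w,y)=\frac{\langle y+w\rangle-\langle y-w\rangle}2=\frac{2\,y\cdot w}{\langle y+w\rangle+\langle y-w\rangle}.$$
Direct differentiation gives $|\nabla S|\le1$, $\|\nabla^2S\|\le C/\sqrt D$ and $\|\nabla^3S\|\le C/D$, in the operator norms of multilinear forms.

Take $T$ from Lemma 8 with $R=1$, $\eta=\varepsilon\theta$ and $R'\ge2\tau+L$. The payoff is
$$G(z,x)=\frac{|x|^2-|z|^2}2+\sum_{j=1}^DT(w_j,y_j)+H(z,x),\qquad H=L^2g\Big(\frac uL,\frac pL,\frac{S(w,y)}L\Big).$$

**Lemma 12 (Admissibility).** *For small $\iota$, this payoff defines an instance in $\mathcal C(d,\Gamma,\theta)$.*

*Proof.* The Hessian of $H$ is $\nabla^2_{(u,p)}g$ plus three terms:

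- the product $\nabla_{(u,p)}\partial_sg\otimes\nabla S$ together with its transpose;
- the term $\partial_s^2g\,\nabla S\otimes\nabla S$;
- the term $L\,\partial_sg\,\nabla^2S$.

By (8), $L\|\nabla^2S\|\le C\iota\le1$. So these three terms have total norm at most $4\varepsilon$, and
$$\nabla_z^2G\preceq-(1-5\varepsilon)I,\qquad\nabla_x^2G\succeq(1-5\varepsilon)I,$$
$$\|\nabla_z\nabla_xG\|\le\max\{\sigma_0,\tau\}+4\varepsilon\le(1-6\varepsilon)\sqrt\Gamma.$$
Similarly, $\|\nabla^3H\|\le C(1/L+1/\sqrt D+L/D)\le C/L$. We can thus take $M=(C\iota+\varepsilon)\theta$. Finally, $\nabla_z^2G$ and $\nabla_xG(\cdot,0)$ are bounded. Apply Lemma 7 with $a=1-6\varepsilon$. ∎

### C.2 The model recognizes its sample

Write $(P,Y)$ for the model trained on the points $(u_i,w_i)_{i=1}^n$. We have $|\nabla_yH|\le L$ and $|\nabla_wH|\le L$. The first-order condition in $y$ shows that each coordinate of $Y$ has absolute value at most $2\tau+L\le R'$. On that range $\varphi_{R'}$ is the identity, so the condition gives
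$$\Big|Y-\frac\tau n\sum_{i=1}^n\varphi(w_i)\Big|\le L.\tag{11}$$

Let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-s^2/2-\omega(s)}$. It is symmetric. Its variance is at most one, since $\int s(s+\omega')\,d\nu=1$ and $s\omega'\ge0$. Its density dominates the standard normal density on $[-\frac12,\frac12]$, so
$$\kappa:=\int s\varphi(s)\,d\nu\ge\frac1{40}.$$
Writing $\rho^w$ for the $w$-marginal of $\rho$, define
$$\mathcal K_1=\{\rho\in\mathcal P_2:W_2(\rho^w,\nu^{\otimes D})<2L\}.$$

**Lemma 13.** *Every solution enters $\mathcal K_1$, and none leaves it.*

*Proof.* Let $\zeta_t\sim\nu^{\otimes D}$ be the stationary diffusion with drift $-\zeta-\omega'(\zeta)$. Drive it by the same noise as $w_t$, and couple the initial values optimally. Put $e=w-\zeta$, $\bar y=\mathbb EY$ and $\mathbf T(w,y)=\sum_jT(w_j,y_j)$.

Since $\mathbf T$ is affine in $y$ on $[-R',R']^D$, the drift of $w$ is $-w+\nabla_w\mathbf T(w,\bar y)$ plus a vector of length at most $L$. The drift of $\zeta$ is $-\zeta+\nabla_w\mathbf T(\zeta,0)$. By concavity in $w$,
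$$e\cdot\big(\nabla_w\mathbf T(w,\bar y)-\nabla_w\mathbf T(\zeta,0)\big)\le\mathbf T(w,\bar y)-\mathbf T(\zeta,\bar y)+\mathbf T(\zeta,0)-\mathbf T(w,0)=-\tau\bar y\cdot(\varphi(w)-\varphi(\zeta)).$$
By (11) and $\mathbb E\varphi(\zeta)=0$, the right-hand side has expectation at most $-|\bar y|^2+L|\bar y|\le L^2/4$. Therefore
$$\frac d{dt}\|e\|_2^2\le-2\|e\|_2^2+\frac{L^2}2+2L\|e\|_2\le-\|e\|_2^2+\frac32L^2.$$
Since $\frac32L^2<(2L)^2$, both claims follow. ∎

**Lemma 14 (Membership test).** *Let $\rho\in\mathcal K_1$ and let $(u_i,w_i)_{i=0}^n$ be i.i.d. with law $\rho$. Train $(P,Y)$ on the points $1,\dots,n$. For small $\iota$,*
$$\mathbb P\big(S(w_0,Y)>KL\big)\le C\iota,\qquad\mathbb P\big(S(w_1,Y)<2KL\big)\le C\iota.$$

*Proof.* Write $w_i=\zeta_i+e_i$, where the pairs $(\zeta_i,e_i)$ are i.i.d., $\zeta_i\sim\nu^{\otimes D}$ and $\|e_i\|_2\le2L$. Then $\|w_i\|_2\le3\sqrt D$. For $i\in\{0,1\}$, put
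$$y^i=\frac\tau n\sum_{1\le j\le n,\ j\ne i}\varphi(w_j).$$
Write $y^i=\tau(a+a')$, where $\tau a$ is the same expression with $\zeta_j$ in place of $w_j$. Both $a$ and $a'$ are independent of $(\zeta_i,e_i)$. The coordinates of $a$ are independent and centered, with variance at most $1/n$, and $\|a'\|_2\le2L$. Hence
$$\|a\cdot w_i\|_2\le3\sqrt{D/n},\qquad\|a'\cdot\zeta_i\|_2\le2L,\qquad\|a'\cdot e_i\|_2\le4L^2.$$
With (8), we obtain
$$\|y^i\cdot w_i\|_2\le(3+2\iota+4\iota L)\sqrt D\le9\iota L\sqrt D,\qquad\|y^0\|_2\le3\sqrt D.\tag{12}$$
By (11), replacing $Y$ by $y^0$ changes $S$ by at most $L$.

*Fresh point.* By (12), $|S(w_0,y^0)|\le|y^0\cdot w_0|/\sqrt D\le L$ with probability at least $1-81\iota^2$. On this event $S(w_0,Y)\le2L\le KL$.

*Training point.* The function $s\varphi(s)$ is 4-Lipschitz and has variance at most 4 under $\nu$. Thus
$$\|\varphi(w_1)\cdot w_1-\kappa D\|_2\le8L\sqrt D+2\sqrt D\le10\iota D.$$
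Now $y^0\cdot w_1=\frac\tau n\varphi(w_1)\cdot w_1+y^1\cdot w_1$. By Chebyshev's inequality, (8) and (12), the following two bounds hold with probability at least $1-C\iota$:
$$\frac{y^0\cdot w_1}{\sqrt D}\ge\frac{\kappa\tau\sqrt D}{2n}-L\ge\Big(\frac\kappa{2\iota}-1\Big)L,\qquad\sqrt D+|y^0|+|w_1|\le\sqrt{D/\iota}.$$
On this event $S(w_1,y^0)\ge\sqrt\iota\,(\frac\kappa{2\iota}-1)L$. For small $\iota$ this is at least $(2K+1)L$. ∎

### C.3 The motion of the mean

*Proof of Theorem 3.* Consider a solution in $\mathcal K_1$. Write $\hat u=u/L$, $\hat P=P/L$, $q=\mathbb E\hat u$ and $r=\|\hat u-q\|_2$.

*The algorithm.* For a given sample, put $a_i=\psi(S(w_i,Y)/(KL))$. Then $\hat P$ minimizes the $(1-\varepsilon)$-strongly convex function
$$p\mapsto\frac{|p|^2}2+\frac1n\sum_i\big[a_i\,g_{\rm in}(\hat u_i,p)+(1-a_i)\,g_{\rm out}(\hat u_i,p)\big].$$
By (10), its gradient at $\pi(q)$ has length at most $\frac Cn\sum_i(|\hat u_i-q|+\mathbf 1_{a_i\ne1})$. Lemma 14 gives
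$$\mathbb E|\hat P-\pi(q)|\le C(r+\iota).\tag{13}$$

*The population.* An individual following (4) is independent of the sample. By Lemma 14,
$$d\hat u=\big(-\hat u+\Phi(\hat u)+\mathcal E\big)\,dt+\frac{\sqrt2}L\,d\mathcal B,\qquad\Phi(\cdot)=\mathbb E\,\nabla_ug_{\rm out}(\cdot,\hat P),\qquad\|\mathcal E\|_2\le C\sqrt\iota.\tag{14}$$
By (9), $\mathbb E(\hat u-q)\cdot\Phi(\hat u)=\mathbb E(\hat u-q)\cdot(\Phi(\hat u)-\Phi(q))\le\varepsilon r^2$. Since $L\ge1/\iota$, there is $C_1=C_1(k,F,\Gamma_0)$ such that
$$\frac d{dt}r^2\le-2(1-\varepsilon)r^2+C\sqrt\iota\,r+\frac{2k}{L^2}\le-r^2+C_1\iota.$$

Define $\mathcal K=\mathcal K_1\cap\{r^2<2C_1\iota\}$. This set is open. By Lemma 13 and the last inequality, every solution enters it and none leaves it. It contains $\delta_{Lq}\otimes\nu^{\otimes D}$ for every $q\in\mathbb R^k$. This proves (a).

On $\mathcal K$, take expectations in (14) and use (10) and (13):
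$$|\dot q+q-F(q)|\le C\big(r+\mathbb E|\hat P-\pi(q)|+\sqrt\iota\big)\le C\sqrt\iota.$$
Choosing $\iota$ small proves (b). ∎

## D Proof of Theorem 4

First let $d=2$, with $z=(u,w)$ and $x=(p,y)$. Put $\tau=\sqrt\Gamma$ and $A=\sqrt{\Gamma/n}$. By taking $c$ small, we may assume that $A$ exceeds any given universal constant. In particular $\tau\ge1$.

### D.1 The instance

Let $\mathcal N=\{u\le-|w|\}$. Let $U$ be the convolution of $\frac12|z|^2+\frac32\operatorname{dist}(z,\mathcal N)^2$ with a smooth radial probability density supported in the unit ball. Then $U$ is even in $w$, and $I\preceq\nabla^2U\preceq4I$. At depth greater than one inside $\mathcal N$, it equals $\frac12|z|^2$. At depth greater than one inside the polar cone $-\mathcal N$, it equals $2|z|^2$. Both identities hold up to additive constants.

Define
$$\Psi(t,\xi)=\frac{t^2+\xi^2}8-\frac1{16}\sin t\,\Big(\cos\xi-\frac34\Big),\qquad\mathcal V^*(a_1,a_2)=A^2\,\Psi\Big(\frac{a_1}{\tau A},\frac{a_2}A\Big).$$
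We have $\frac1{16}I\preceq\nabla^2\Psi\preceq\frac7{16}I$. Hence $\mathcal V^*$ is strongly convex, and its Legendre transform $\mathcal V$ is smooth with $\nabla^2\mathcal V\succeq\frac{16}7I$.

The radius $R$ will be chosen below. Take $T$ from Lemma 8 with $\eta=\min\{\theta,1\}$, and with $R'$ so large that $\nabla\mathcal V^*$ maps $[-2\tau R,2\tau R]^2$ into $[-R',R']^2$. Set
$$G(z,x)=\mathcal V(x)-U(z)+T(u,p)+T(w,y).$$
By Lemma 7 with $a=1$, this defines an instance in $\mathcal C(2,\Gamma,\theta)$ with $\alpha=\lambda=1$.

### D.2 Steady states

For a sample, put $\bar u=\frac1n\sum_i\varphi_R(u_i)$, $\bar w=\frac1n\sum_i\varphi_R(w_i)$ and $\xi=\sqrt n\,\bar w$. By the choice of $R'$, the point $\nabla\mathcal V^*(\tau\bar u,\tau\bar w)$ satisfies the first-order condition for $b_n$. The trained model is therefore
$$P=\frac A\tau\,\partial_t\Psi(\bar u/A,\xi),\qquad Y=A\,\partial_\xi\Psi(\bar u/A,\xi).$$
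For $h\in\mathbb R$, consider
$$\rho_h\propto\exp\big(h\varphi_R(u)-U(z)-\omega(u)-\omega(w)\big),\qquad m(h)=\int\varphi_R(u)\,d\rho_h.$$
The function $m$ is increasing, since $m'$ is a variance. The measure $\rho_h$ is even in $w$ and $\partial_\xi\Psi$ is odd in $\xi$, so $\mathbb EY=0$ for samples from $\rho_h$. Hence the drift in (4) equals $\nabla\log\rho_h$, and $\rho_h$ is a steady state, whenever
$$h=\Phi(h):=-\tau\,\mathbb EP=-\frac{m(h)}4+\frac A{16}\,\mathbb E\Big[\cos\frac{\bar u}A\,\Big(\cos\xi-\frac34\Big)\Big].\tag{15}$$

**Lemma 15.** *Let $h_0=A/200$. If $A$ exceeds a universal constant and $R$ is large enough, then*
$$\Phi(h_0)>h_0,\qquad\Phi(-h_0)<-h_0,\qquad m(h_0)>\frac A{1000},\qquad m(-h_0)<-\frac A{1000}.$$

*Proof.* Fix $A$ and $n$ and let $R\to\infty$. By dominated convergence, the four quantities tend to their values for the untruncated model, in which $\varphi_R$ is the identity and $\omega=0$. It suffices to prove the inequalities for that model.

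As $h\to+\infty$, the measure $\rho_h\propto e^{hu-U}$, recentered at its mode $(h/4,0)$, converges to $N(0,I/4)$. As $h\to-\infty$, recentered at its mode $(h,0)$, it converges to $N(0,I)$. All moments converge as well. This follows from dominated convergence, using $\nabla^2U\succeq I$ and the form of $U$ in the two cones.

By symmetry, $\mathbb E\xi^2=\mathbb Ew^2$ and $\mathbb E\xi^4=\frac1n\mathbb Ew^4+3(1-\frac1n)(\mathbb Ew^2)^2$. Also,
$$1-\xi^2/2\le\cos\xi\le1-\xi^2/2+\xi^4/24.$$
So the following hold as $A\to\infty$, uniformly in $n$:

- At $h=h_0$, we have $\bar u/A\to1/800$ in $L^2$ and $\mathbb E\cos\xi\ge\frac78-o(1)$.
- At $h=-h_0$, we have $\bar u/A\to-1/200$ in $L^2$ and $\mathbb E\cos\xi\le\frac58+o(1)$.

These give the bounds on $m$. For large $A$, substituting into (15) gives
$$\frac{\Phi(h_0)}A\ge-\frac1{3200}+\frac{\cos(1/800)}{128}-o(1)>\frac1{200},$$
$$\frac{\Phi(-h_0)}A\le\frac1{800}-\frac{\cos(1/200)}{128}+o(1)<-\frac1{200}.\qquad∎$$

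*Proof of Theorem 4.* Since $m(-A)<0<m(A)$, equation (15) gives $\Phi(A)<A$ and $\Phi(-A)>-A$. By Lemma 15 and continuity, $\Phi$ has a fixed point in each of $(-A,-h_0)$, $(-h_0,h_0)$ and $(h_0,A)$. These give three distinct steady states. The values of $m$ at the outer two differ by at least $A/500$. Since $\varphi_R$ is 1-Lipschitz, their $W_2$ distance is at least $A/500$.

For general $d$, add $\lfloor d/2\rfloor$ copies of $G$ acting on disjoint pairs of coordinates. If $d$ is odd, also add $x_d^2-z_d^2/2$. The bounds required by Lemma 7 are unchanged, and the training problem separates over the blocks. Every product of steady states of the blocks is therefore a steady state. Squared $W_2$ distances add over products, so two of these states are at squared distance at least $\lfloor d/2\rfloor\,\Gamma/(500^2n)$. ∎

## E Proof of Theorem 1

If $\Gamma<1$, then $\varepsilon_n<1$ for all $n$, and (a) follows from Theorem 2.

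If $n\ge28\Gamma+6\theta\sqrt{\Gamma d}$, then $\varepsilon_n\le\frac14+\frac7{36}<\frac12$. Since $\Gamma>1$, rounding up gives the upper bound in (b).

For the lower bound, Theorem 4 gives $n_*\ge c\Gamma$. This suffices when $\theta^2d\le\Gamma$, because then $\theta\sqrt{\Gamma d}\le\Gamma$. When $\theta^2d>\Gamma$, the minimum in Corollary 5 equals $\theta\sqrt{\Gamma d}$, so we also have $n_*\ge c\,\theta\sqrt{\Gamma d}$. Averaging the two bounds completes the proof. ∎
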